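\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\hC}{\widehat{\mathcal C}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\e}{\mathrm e}
\newcommand{\cond}[2]{\par\medskip\noindent{\bf Condition #1:} {\it #2}\par\medskip}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Rate and Limit Laws of the Change Point\\[1mm] Estimator in High Dimensional Graphical Models}\\[4mm]
Claude. Autonomous unpublished manuscript
\end{center}

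\begin{abstract}
Kaul, Zhang, Tsampourakis and Michailidis showed that a plug-in least squares estimator locates the change in a high dimensional graphical model to within $O_p(\psi^{-2})$ observations, where $\psi$ is the jump size, and derived its limiting distributions. We give a short proof of these results. The only concentration tool is the classical bound on the probability that a random walk ever crosses a line. It compares the plug-in criterion with the known-parameter criterion over the whole sample, and the rate and both limit laws follow from this one comparison. The proof needs no restricted eigenvalue bound, covering argument, peeling, recursion or sample splitting. It works under weaker hypotheses and gives an exponential tail bound in place of a polynomial one. We also correct a sign in the statement of the limit law for non-vanishing jumps.
\end{abstract}
\noindent{\it Keywords: change point, graphical models, high dimensions, limiting distribution, Ville's inequality.}

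\section{Introduction and problem formulation}\label{sec:intro}

A graphical model records which variables remain related once all others are accounted for. In high dimensions it is commonly fitted by regressing each variable on the rest \citep{MB}. When the data are ordered in time, the graph may change at an unknown moment. \citet{KX} and \citet{RAM} bound the error made in locating such a change. Their bounds contain logarithmic or dimensional factors, which must be removed before one can speak of a limiting distribution.

\citet{KZTM}, henceforth KZTM, removed these factors and obtained the limit laws in their Theorems 2.1--2.3.\footnote{A journal version is \citet{KZTM23}. Our numbering, comparisons and correction refer to the arXiv text only.} Results of the same type are available for a sparse mean shift \citep{KFJS}, for sparse regression with dependent data \citep{XWZY}, and for changes in moment tensors \citep{Luo}. Earlier, \citet{LLSS} had shown in sparse quantile regression that a change point can be estimated as if the coefficients were known. Short arguments for the rate exist in easier settings. \citet{Bai94} uses the H\'ajek--R\'enyi inequality in fixed dimension, and \citet[Proposition 3.2]{HR} treat a criterion learned from independent data. The difficulty here is that $2p(p-1)$ coefficients are estimated from the same observations that locate the change.

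KZTM meet this difficulty with ten deviation lemmas and a uniform restricted eigenvalue bound, which rests on the covering arguments of \citet{LW}. They sharpen a preliminary rate through an infinite recursion, and then bound the plug-in errors a second time to obtain the limit laws. Our purpose is to replace all of this by one comparison.

\head{The model.} Let $z_1,\dots,z_T\in\R^p$, $p\ge2$, be independent with mean zero. Their covariance is $\Sigma$ for $t\le k^0=\lfloor T\tau^0\rfloor$ and $\Delta$ for $t>k^0$, where $\tau^0\in(0,1)$. All of $p,\Sigma,\Delta,\tau^0$ may depend on $T$. A subscript $-j$ deletes the index $j$. The regression coefficients and the jump size are
\begin{gather*}
\mu^0_{(j)}=\Sigma_{-j,-j}^{-1}\Sigma_{-j,j},\qquad
\gamma^0_{(j)}=\Delta_{-j,-j}^{-1}\Delta_{-j,j},\\
\eta^0_{(j)}=\mu^0_{(j)}-\gamma^0_{(j)},\qquad
\psi^2=\frac1p\sum_{j=1}^p\|\eta^0_{(j)}\|_2^2,
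\end{gather*}
and we assume $\psi>0$ throughout.

\head{The estimator and its criterion.} Put
\[
Q(\tau,\mu,\gamma)=\frac1T\sum_{j=1}^p\Big\{\sum_{t\le\lfloor T\tau\rfloor}(z_{tj}-z_{t,-j}^\top\mu_{(j)})^2+\sum_{t>\lfloor T\tau\rfloor}(z_{tj}-z_{t,-j}^\top\gamma_{(j)})^2\Big\}.
\]
Given estimates $\hat\mu,\hat\gamma$, let $\tilde\tau$ be any minimizer of $Q(\cdot,\hat\mu,\hat\gamma)$ on $(0,1)$. We index candidates by the offset $m=\lfloor T\tau\rfloor-k^0$, which ranges over $\cI=\{-k^0,\dots,T-1-k^0\}$, and set
\[
\hC(m)=\frac Tp\big\{Q(\tau^0,\hat\mu,\hat\gamma)-Q(\tau,\hat\mu,\hat\gamma)\big\}.
\]
Then $\hC(0)=0$, and the error $\tilde m=\lfloor T\tilde\tau\rfloor-k^0$ maximizes $\hC$. The \emph{oracle criterion} $\cC$ is defined in the same way from $\mu^0,\gamma^0$.

Let $\varepsilon_{tj}$ be $z_{tj}-z_{t,-j}^\top\mu^0_{(j)}$ for $t\le k^0$ and $z_{tj}-z_{t,-j}^\top\gamma^0_{(j)}$ for $t>k^0$, and write
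\[
U_t=\frac1p\sum_{j=1}^p\varepsilon_{tj}\,z_{t,-j}^\top\eta^0_{(j)},\qquad
V_t=\frac1p\sum_{j=1}^p(z_{t,-j}^\top\eta^0_{(j)})^2 .
\]
With the coefficients of the wrong segment, the residual is $\varepsilon_{tj}+z_{t,-j}^\top\eta^0_{(j)}$ before the change and $\varepsilon_{tj}-z_{t,-j}^\top\eta^0_{(j)}$ after it. Hence $\cC$ is a two sided walk with independent steps:
\begin{equation}\label{eq:walk}
\cC(m)=\begin{cases}\sum_{t=k^0+m+1}^{k^0}\zeta_t,&m<0,\\[1mm] \sum_{t=k^0+1}^{k^0+m}\zeta_t,&m\ge0,\end{cases}
\qquad
\zeta_t=\begin{cases}-2U_t-V_t,&t\le k^0,\\ \phantom{-}2U_t-V_t,&t>k^0.\end{cases}
\end{equation}

\head{Contributions.} The walk $\cC$ drifts downward at a rate of order $\psi^2$. Lemma~\ref{lem:compare} shows that $|\hC-\cC|$ lies below a line in $|m|$ of slope $o(\psi^2)$, on all of $\cI$. If the intercept of this line is bounded, we get the rate $O_p(\psi^{-2})$. If it tends to zero, $\tilde m$ has the same limit law as the maximizer of $\cC$. This proves Theorems 2.1--2.3 of KZTM, including the dependence of their bound on the model constants (Remark~\ref{rem:recover}). The third theorem needs a change of sign, without which it is false (Remark~\ref{rem:sign}). Like theirs, our theorems take the nuisance estimates as given. We do not revisit the construction of such estimates in Section 3 of KZTM.

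The tools are not new. Line-crossing bounds go back to \citet{Ville} and to Lundberg's ruin inequality; see \citet{HRMS}. \citet{RAM} already noted that removing their logarithm depends on an exponential bound for weighted partial sums. The $\ell_1$--$\ell_\infty$ bound on the plug-in error is the usual lasso device. KZTM use it for one of their terms, and they compare $\hC$ with $\cC$ on the window $|m|=O(\psi^{-2})$. The simplification comes from making the comparison global, with a linear envelope.

\head{The limiting processes.} Let $W_1,W_2$ be independent standard Brownian motions. With the constants of Condition D below, the process for vanishing jumps is that of \citet{Bai97},
\[
Z(r)=\begin{cases}2W_1(-r)-|r|,&r\le0,\\ 2(\sigma_2^*/\sigma_1^*)W_2(r)-(\sigma_2^2/\sigma_1^2)\,r,&r>0.\end{cases}
\]
For non-vanishing jumps, let $\cC_\infty$ be the walk on $\Z$ with $\cC_\infty(0)=0$ and independent steps, where for $m\ge1$
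\[
\cC_\infty(-m)-\cC_\infty(1-m)\sim\cL_1,\qquad \cC_\infty(m)-\cC_\infty(m-1)\sim\cL_2 .
\]
The laws $\cL_1,\cL_2$ are specified in Condition B$'$.

\head{\emph{Notation}:} We write $L=\log(p\vee T)$, and $c_u$ for a positive universal constant that may change between occurrences. Limits are as $T\to\infty$, and $\Rightarrow$ is weak convergence. The standard basis of $\R^p$ is $e_1,\dots,e_p$. The subexponential norm of a random variable is $\|X\|_*=\sup_{q\ge1}q^{-1}(E|X|^q)^{1/q}$.

\section{Theoretical analysis}\label{sec:theory}

Our conditions are lettered to match those of KZTM. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Rate of convergence}

\cond{A (model parameters)}{$\psi^2\{k^0\wedge(T-k^0)\}\to\infty$.}

This places every window $|m|=O(\psi^{-2})$ inside the sample. It is used only for the limit laws.

\cond{B (distributions)}{There are positive constants $\sigma,\kappa,\phi$ such that $E\exp(u^\top z_t)\le\exp(\sigma^2\|u\|_2^2/2)$ for all $t$ and $u\in\R^p$, and the eigenvalues of $\Sigma$ and $\Delta$ lie in $[\kappa,\phi]$.}

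Put $\nu=\phi/\kappa$ and $K=\sigma^2\sqrt\nu/\kappa$. A variance never exceeds its subgaussian proxy, so $\kappa\le\sigma^2$ and $K\ge\sqrt\nu\ge1$.

\cond{C (nuisance estimates)}{There is a deterministic sequence $\rho=\rho_T$ with $\rho\sqrt L=o(\psi)$ such that, with probability $1-o(1)$,
\[
\max_{1\le j\le p}\big(\|\hat\mu_{(j)}-\mu^0_{(j)}\|_1\vee\|\hat\gamma_{(j)}-\gamma^0_{(j)}\|_1\big)\le\rho .
\]}

The estimates may depend on the data in any way. Sparsity matters only in making this accuracy attainable. The next lemma contains the whole high dimensional part of the argument.

\begin{lem}\label{lem:compare}
Suppose Conditions B and C hold. There is a deterministic sequence $\delta_T\to0$ such that, with probability $1-o(1)$,
\[
|\hC(m)-\cC(m)|\le\delta_T(1+\psi^2|m|)+c_u\kappa K\rho L\qquad\text{for all }m\in\cI .
\]
\end{lem}

\begin{thm}\label{thm:rate}
Suppose Conditions B and C hold. For every $x\ge1$,
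\[
\psi^2\big|\lfloor T\tilde\tau\rfloor-\lfloor T\tau^0\rfloor\big|\le c_uK(Kx+\rho L)
\]
with probability at least $1-4\e^{-x}-o(1)$, where the $o(1)$ term does not depend on $x$. In particular, $\lfloor T\tilde\tau\rfloor-\lfloor T\tau^0\rfloor=O_p(\psi^{-2})$ if $\rho L=O(1)$.
\end{thm}

\begin{rem}[On the hypotheses and the bound of KZTM]\label{rem:recover}
Besides Condition B, KZTM assume the following. Each $\mu^0_{(j)}$ and $\gamma^0_{(j)}$ has at most $s\ge1$ nonzero entries, and $k^0\wedge(T-k^0)\ge Tl_T$. With probability $1-o(1)$, each of the $2p$ estimation errors $h$ satisfies
\[
\|h_{S^c}\|_1\le3\|h_S\|_1,\qquad \|h\|_2\le c_uK'\{sL/(Tl_T)\}^{1/2},
\]
where $S$ is the support of the vector being estimated and $K'=\sigma^2\sqrt{1+\nu^2}/\kappa$. Finally, their Condition A(iii)(a) requires
\begin{equation}\label{eq:theirs}
K'sL^{3/2}/\sqrt{Tl_T}\le c_u\psi .
\end{equation}
Since $\|h\|_1\le4\sqrt s\,\|h\|_2$, we may take $\rho=c_uK's\{L/(Tl_T)\}^{1/2}$. Then \eqref{eq:theirs} reads $\rho L\le c_u\psi$, which gives our Condition C because $L\to\infty$. Inequality \eqref{eq:theirs} also forces $\psi^2Tl_T\to\infty$, which gives our Condition A.

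By \eqref{eq:norms} below, $\psi\le2K$, so $\rho L\le c_uK$. For $0<\alpha<1$, Theorem~\ref{thm:rate} with $x=\log(4/\alpha)$ now yields
\[
\psi^2|\tilde m|\le c_uK^2\log(4/\alpha)\quad\text{with probability at least }1-\alpha-o(1).
\]
This implies both parts of their Theorem 2.1, which bounds $(1\wedge\psi^2)|\tilde m|$ by $c_u(1+\nu^2)(\sigma^2\vee\phi)^2\kappa^{-2}\alpha^{-1}$ with probability at least $1-3\alpha-o(1)$. Their Condition A(iii)(b), which drives the recursion, is not needed.
\end{rem}

\subsection{Asymptotic distribution}

In the next two conditions, $i=1$ refers to $t\le k^0$ and $i=2$ to $t>k^0$. Limits hold along any sequence of indices $t$ in the segment, that is, uniformly over it. Uniformity is automatic if the observations in a segment are identically distributed.

\cond{D (drift and variance)}{$\psi^{-2}EV_t\to\sigma_i^2$ and $\psi^{-2}{\rm var}(U_t)\to\sigma_i^{*2}$, where $0<\sigma_i,\sigma_i^*<\infty$.}

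This is Condition D of KZTM, written in terms of $U_t$ and $V_t$.

\begin{thm}[Vanishing jumps]\label{thm:vanish}
Suppose Conditions A, B, C and D hold, $\psi\to0$ and $\rho L\to0$. Then
\[
T(\sigma_1^*)^{-2}\sigma_1^4\psi^2(\tilde\tau-\tau^0)\Rightarrow\argmax_{r\in\R}Z(r).
\]
\end{thm}

In the setting of Remark~\ref{rem:recover} we have $\rho L\le c_u\psi\to0$. Thus Theorem 2.2 of KZTM follows, even without its extra hypothesis that the left side of \eqref{eq:theirs} is $o(\psi)$.

\cond{B$'$ (laws of the steps)}{Condition B holds, and the steps in \eqref{eq:walk} satisfy $\zeta_t\Rightarrow\cL_i$, where $\cL_1,\cL_2$ are laws on $\R$ without atoms.}

\begin{thm}[Non-vanishing jumps]\label{thm:fixed}
Suppose Conditions A, B$'$ and C hold, $\psi\to\psi_\infty\in(0,\infty)$ and $\rho L\to0$. Then
\[
\lfloor T\tilde\tau\rfloor-\lfloor T\tau^0\rfloor\Rightarrow\argmax_{m\in\Z}\cC_\infty(m).
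\]
\end{thm}

In the setting of Remark~\ref{rem:recover}, $\rho L\to0$ is the hypothesis $sL^{3/2}/\sqrt{Tl_T}\to0$ of Theorem 2.3 of KZTM. Condition D is not needed here. When it holds, it identifies the mean of $\cL_i$ as $-\psi_\infty^2\sigma_i^2$.

\begin{rem}[On the sign of the pre-change steps]\label{rem:sign}
KZTM define the step law as the limit of $2U_t-V_t$ on both sides of the change. By \eqref{eq:walk}, the pre-change step is $-2U_t-V_t$. When these two variables have the same limit law, their statement follows from Theorem~\ref{thm:fixed}. Otherwise it can fail, even for Gaussian data.

Take $p=2$, $\tau^0=1/2$, $\Delta=I$, and let $\Sigma$ have unit variances and correlation $2/3$. Let $\hat\mu=\mu^0$ and $\hat\gamma=\gamma^0$. The hypotheses of KZTM hold with $s=1$ and $l_T=1/\log T$. For $t\le k^0$, write $z_{t1}+z_{t2}=\sqrt{10/3}\,g_1$ and $z_{t1}-z_{t2}=\sqrt{2/3}\,g_2$, with $g_1,g_2$ independent standard normal. Then $2U_t=\frac{10}{27}(g_1^2-g_2^2)$ and $V_t=\frac2{27}(5g_1^2+g_2^2)$, so
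\[
2U_t-V_t=-\tfrac49g_2^2,\qquad -2U_t-V_t=\tfrac1{27}(8g_2^2-20g_1^2).
\]
With the first law, all steps to the left are negative, and the maximizer is almost surely nonnegative. With the second, $\cC_\infty(-1)$ is unbounded above and independent of the finite variable $\max_{m\ge0}\cC_\infty(m)$. The true limit is therefore negative with positive probability.
\end{rem}

\appendix

\section{Proofs of results in Section 2}\label{app:proofs}

Let $a_j\in\R^p$ have $j$th entry $1$ and remaining entries $-\mu^0_{(j)}$. Define $b_j,\hat a_j,\hat b_j$ in the same way from $\gamma^0_{(j)},\hat\mu_{(j)},\hat\gamma_{(j)}$. For $m\ge0$,
\begin{equation}\label{eq:gram}
\cC(m)=\frac1p\sum_{j=1}^p\big(b_j^\top G_mb_j-a_j^\top G_ma_j\big),\qquad G_m=\sum_{t=k^0+1}^{k^0+m}z_tz_t^\top,
\end{equation}
and $\hC(m)$ is the same expression in $\hat a_j,\hat b_j$. Reversing time and exchanging $(a_j,\hat a_j,\Sigma)$ with $(b_j,\hat b_j,\Delta)$ gives the case $m\le0$. It therefore suffices to derive each bound for $m\ge0$.

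The definition of $\gamma^0_{(j)}$ says that
\begin{equation}\label{eq:normal}
h^\top\Delta b_j=0\quad\text{for every $h\in\R^p$ with $h_j=0$.}
\end{equation}
Taking $h=e_j-b_j$ gives $\kappa\|b_j\|_2^2\le b_j^\top\Delta b_j\le e_j^\top\Delta e_j\le\phi$, and likewise for $a_j$. Together with $\|a_j-b_j\|_2=\|\eta^0_{(j)}\|_2$ and the Cauchy--Schwarz inequality, this yields
\begin{equation}\label{eq:norms}
\|a_j\|_2\vee\|b_j\|_2\le\sqrt\nu,\qquad \frac1p\sum_{j=1}^p\|a_j-b_j\|_2\le\psi\le2\sqrt\nu\le 2K .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Since $\rho=o(\psi)$ and $\psi$ is bounded, we may assume $\rho\le1\wedge\psi$. Let $M_m=G_m-m\Delta$ and $\mathcal V=\{e_j,a_j,b_j:1\le j\le p\}$. For $v\in\mathcal V$, the $i$th entry of $M_mv$ is a centered partial sum of the independent variables $z_{ti}\,v^\top z_t$. By \eqref{eq:product} and \eqref{eq:norms}, these have $\|\cdot\|_*$ norm at most $c_0\sigma^2\sqrt\nu=c_0\kappa K$. Apply Lemma~\ref{lem:line} to each of these at most $3p^2$ sums, with $x=3L$ and $\lambda=1\wedge(\psi\sqrt L)$. Outside an event of probability at most $6p^2\e^{-3L}\le6/T$, for all $m\ge0$ in $\cI$,
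\begin{equation}\label{eq:N}
\max_{v\in\mathcal V}\|M_mv\|_\infty\le N_m:=c_u\kappa K\Big\{\frac{\sqrt L}{\psi}(1+\psi^2m)+L\Big\}.
\end{equation}

The rest is deterministic, given \eqref{eq:N} and the event in Condition C. Let $v$ be $a_j$ or $b_j$, and write its estimate as $\hat v=v+h$. Then $h_j=0$ and $\|h\|_2\le\|h\|_1\le\rho$. By \eqref{eq:normal},
\[
\hat v^\top G_m\hat v-v^\top G_mv=h^\top M_m(2v+h)+m\,h^\top\Delta\{2(v-b_j)+h\}.
\]
As $\mathcal V$ contains the standard basis, $\|M_mh\|_\infty\le\rho N_m$. So the first term is at most $\rho(2+\rho)N_m\le3\rho N_m$ in absolute value. The second is at most $m\phi\rho\,(2\|a_j-b_j\|_2+\rho)$ in absolute value. Add the two choices of $v$ and average over $j$. By \eqref{eq:gram} and \eqref{eq:norms},
\[
|\hC(m)-\cC(m)|\le6\rho N_m+6\phi\rho\psi m .
\]
This is the claim, with $\delta_T=(c_u\kappa K\sqrt L+6\phi)\rho/\psi$, which tends to zero by Condition C.
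\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For $t>k^0$, factoring a difference of squares gives
\[
\zeta_t=\frac1p\sum_{j=1}^p\{(b_j-a_j)^\top z_t\}\{(b_j+a_j)^\top z_t\}.
\]
By \eqref{eq:normal}, the mean of $\zeta_t$ is $-p^{-1}\sum_j(a_j-b_j)^\top\Delta(a_j-b_j)$. Its norm is bounded by \eqref{eq:product} and \eqref{eq:norms}. Thus, for $t>k^0$ and by symmetry for all $t$,
\begin{equation}\label{eq:step}
E\zeta_t=-EV_t\le-\kappa\psi^2,\qquad\|\zeta_t\|_*\le2c_0\kappa K\psi .
\end{equation}
Let $c_1=8\e c_0$ and $\lambda=\psi/(2c_1K)\le1$. Apply Lemma~\ref{lem:line} on each side of the change. With probability at least $1-4\e^{-x}$, for all $m\in\cI$,
\[
\cC(m)\le-\kappa\psi^2|m|+c_1\kappa K\psi\Big(\lambda|m|+\frac x\lambda\Big)=-\frac\kappa2\psi^2|m|+2c_1^2\kappa K^2x .
\]
Intersect this event with that of Lemma~\ref{lem:compare}, and take $T$ so large that $\delta_T\le\kappa/4$. Then
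\[
0=\hC(0)\le\hC(\tilde m)\le-\frac\kappa4\psi^2|\tilde m|+2c_1^2\kappa K^2x+\frac\kappa4+c_u\kappa K\rho L .
\]
Since $K^2x\ge1$, rearranging proves the theorem.
\end{proof}

In both limit theorems $\rho L\to0$. Hence $\psi^2\tilde m=O_p(1)$ by Theorem~\ref{thm:rate}. For fixed $R>0$, the window $|m|\le R\psi^{-2}$ eventually lies in $\cI$ by Condition A, and Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:local}
\max_{|m|\le R\psi^{-2}}|\hC(m)-\cC(m)|=o_p(1).
\end{equation}
Set $\hC=0$ outside $\cI$, so that $\tilde m$ maximizes $\hC$ on $\Z$. To apply Theorem~\ref{thm:argmax}, it remains to find the limit of the oracle walk and check that it has a unique maximizer.

\begin{proof}[Proof of Theorem \ref{thm:vanish}]
By \eqref{eq:product}, $\|V_t\|_*\le c_0\sigma^2\psi^2$. So the standard deviations of $\zeta_t$ and $2U_t$ differ by $O(\psi^2)=o(\psi)$. Condition D and \eqref{eq:step} now give, uniformly on each segment,
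\[
\psi^{-2}E\zeta_t\to-\sigma_i^2,\qquad{\rm var}(\zeta_t/\psi)\to4\sigma_i^{*2},\qquad E(\zeta_t/\psi)^4=O(1).
\]
Apply Theorem~\ref{thm:fclt} with $n=\psi^{-2}$ to the variables $(\zeta_t-E\zeta_t)/\psi$ on each side of the change. The two sides are independent. Writing $[\cdot]$ for rounding toward zero and using \eqref{eq:local}, we obtain in $\ell^\infty[-R,R]$, for every $R$,
\[
\hC([r\psi^{-2}])\Rightarrow Z_0(r)=\begin{cases}2\sigma_1^*W_1(-r)-\sigma_1^2|r|,&r\le0,\\2\sigma_2^*W_2(r)-\sigma_2^2r,&r>0.\end{cases}
\]
Almost surely, $Z_0$ is continuous and tends to $-\infty$ as $|r|\to\infty$. It therefore has a maximizer, which is unique by Theorem~\ref{thm:unique}. Theorem~\ref{thm:argmax} gives $\psi^2\tilde m\Rightarrow\argmax Z_0$.

Let $\theta=\sigma_1^{*2}/\sigma_1^4$. By Brownian scaling, $Z_0(\theta\,\cdot)$ has the law of $\theta\sigma_1^2Z(\cdot)$. Hence $\theta^{-1}\psi^2\tilde m\Rightarrow\argmax Z$. The theorem follows because $|T(\tilde\tau-\tau^0)-\tilde m|<1$ and $\psi\to0$.
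\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By independence of the steps, Condition B$'$ and \eqref{eq:local}, $\hC\Rightarrow\cC_\infty$ on every finite subset of $\Z$. By \eqref{eq:step}, the steps are uniformly integrable, so each $\cL_i$ has a finite mean at most $-\kappa\psi_\infty^2$. The strong law gives $\cC_\infty(m)\to-\infty$ almost surely as $|m|\to\infty$, so a maximizer exists. For $m\ne m'$, the difference $\cC_\infty(m)-\cC_\infty(m')$ is a nonempty signed sum of independent variables without atoms, and is almost surely nonzero. The maximizer is thus unique. Since $\tilde m=O_p(1)$, Theorem~\ref{thm:argmax} applies.
\end{proof}

\section{Deviation bounds}

Condition B implies $(E|u^\top z_t|^q)^{1/q}\le c_u\sigma\|u\|_2\sqrt q$ for all $q\ge1$ \citep[Proposition 2.5.2]{Ver}. By the Cauchy--Schwarz inequality, there is a universal $c_0\ge1$ such that
\begin{equation}\label{eq:product}
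\|(u^\top z_t)(v^\top z_t)\|_*\le c_0\sigma^2\|u\|_2\|v\|_2\qquad\text{for all }u,v\in\R^p .
\end{equation}
The following is the classical line-crossing inequality.

\begin{lem}\label{lem:line}
Let $X_1,\dots,X_n$ be independent with $\|X_t\|_*\le\beta$, where $\beta>0$. Fix $0<\lambda\le1$ and $x>0$. With probability at least $1-2\e^{-x}$,
\[
\Big|\sum_{t=1}^m(X_t-EX_t)\Big|\le4\e\beta\Big(\lambda m+\frac x\lambda\Big)\qquad\text{for all }0\le m\le n .
\]
\end{lem}

\begin{proof}
Let $Y_t=(X_t-EX_t)/(4\e\beta)$. Since $\|X_t-EX_t\|_*\le2\beta$, we have $E|Y_t|^q\le\{q/(2\e)\}^q\le2^{-q}q!$ for integers $q\ge2$. Hence
\[
E\e^{\pm\lambda Y_t}\le1+\sum_{q\ge2}(\lambda/2)^q\le\e^{\lambda^2}.
\]
For either sign, $\exp(\pm\lambda\sum_{t\le m}Y_t-\lambda^2m)$ is therefore a nonnegative supermartingale started at $1$. By the maximal inequality of \citet{Ville}, such a process reaches $\e^x$ with probability at most $\e^{-x}$.
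\end{proof}

\section{Auxiliary results}

The limit theorems use three standard results, stated here in the forms needed.

\begin{thm}[Invariance principle]\label{thm:fclt}
{\rm\citep{Pro}} Fix $R,v>0$ and let $n=n_T\to\infty$. For each $T$, let $Y_{T,t}$, $1\le t\le nR$, be independent with mean zero. Suppose $\max_tEY_{T,t}^4=O(1)$ and $\max_t|EY_{T,t}^2-v^2|\to0$. Then $r\mapsto n^{-1/2}\sum_{t\le nr}Y_{T,t}$ converges weakly in $\ell^\infty[0,R]$ to $v$ times a standard Brownian motion.
\end{thm}

\begin{thm}[Argmax theorem]\label{thm:argmax}
{\rm\citep[Theorem 3.2.2]{VW}} Let $H$ be $\R$ or $\Z$, and let $\mathcal M_T\Rightarrow\mathcal M$ in $\ell^\infty(F)$ for every compact $F\subset H$. Suppose that $\mathcal M$ is almost surely continuous with a unique maximizer $\hat h$. If $\hat h_T$ maximizes $\mathcal M_T$ and $\hat h_T=O_p(1)$, then $\hat h_T\Rightarrow\hat h$.
\end{thm}

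\begin{thm}[Uniqueness of a Gaussian maximizer]\label{thm:unique}
{\rm\citep[Lemma 2.6]{KP}} Let $\mathcal M$ be a Gaussian process on $\R$ with continuous paths and ${\rm var}\{\mathcal M(r)-\mathcal M(r')\}>0$ for $r\ne r'$. Then almost surely $\mathcal M$ attains its supremum at no more than one point.
\end{thm}

\end{document}
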